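# THE EXACT RATE OF SPARSISTENT ESTIMATION OF FUNCTIONS WITH FLAT REGIONS IN GAUSSIAN REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study estimators that are constant wherever the regression function is constant or, more generally, polynomial of degree less than $k$ wherever it is. The errors are Gaussian, the design density is bounded away from zero and infinity, and the function lies in a known Hölder ball of smoothness $r>k\ge1$. Preserving zero regions costs at most a logarithm, but preserving flat regions costs a power of $n$. When their number is unrestricted, the best $L_2$ rate of a sparsistent estimator is exactly $(n\log n)^{-(r-k)/(2r+1)}$. The lower bound holds at a single fixed function, along a subsequence. For at most $K$ flat regions and a uniform failure probability $\delta\in[n^{-1},10^{-4}]$, we find the minimax risk up to logarithms. It grows linearly in $K/\delta$ until it saturates. We also show that the group bridge on differences of B-spline coefficients, globally minimized with nonrandom tuning, loses a power of $n$ in the worst case if it consistently recognizes a constant function.

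*Key words and phrases:* Functional sparsity, group bridge, minimax lower bound, model selection, smoothing.

## 1. Introduction

A fitted curve is often inspected for the places where nothing changes. A dose-response curve may have plateaus, and a force may be held steady between two movements. The level of such a plateau is seldom known in advance. What matters is that, within it, changing the predictor has no effect on the mean response.

Consider the model
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $f$ has smoothness $r$ on $[0,1]$. Wang and Kai (2015) studied functions that vanish on subintervals, using a group bridge penalty on overlapping groups of B-spline coefficients. Under conditions on the tuning, their two theorems give the optimal rate $n^{-r/(2r+1)}$ of Stone (1982) and *sparsistency*: with probability tending to one, the estimate vanishes on the zero region of $f$. Their Section 6, following a reviewer's suggestion, extends the method to locally constant functions by penalizing differences of coefficients. The article states no theorem for this variant. We ask how far the two guarantees can be carried over, by this method or by any other.

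Related work on local sparsity includes Zhou, Wang, and Wang (2013), Lin et al. (2017), and Wang et al. (2023), all of which concern zero regions. Sparsity of derivatives was proposed for functional linear models by James, Wang, and Zhu (2009). Multiscale methods find intervals that contain an increase (Dümbgen and Spokoiny (2001)), or control the number of fitted jumps (Frick, Munk, and Sieling (2014); Li, Guo, and Munk (2019)). They do not guarantee that the fitted changes avoid the flat regions.

In parametric models, consistent selection is known to conflict with minimax estimation (Yang (2005); Leeb and Pötscher (2008)). The closest lower bound we know is that of Song and Cheng (2018). They show that forbidding false positives in the estimation of a sparse vector changes the logarithmic factor in the risk. For zero regions in (1.1) the cost is also at most logarithmic, since one can threshold a uniformly accurate estimate.

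In this paper, we show that flat regions behave differently. If every interval of constancy must be preserved, however many there are, the optimal rate under Gaussian errors becomes
$$(n\log n)^{-(r-1)/(2r+1)}.$$
The exponent is the one for estimating $f'$, although the loss is measured on $f$. The logarithm multiplies the sample size instead of dividing it. The factor $n\log n$ also occurs, for a different reason, in estimating the $L_1$ norm of a signal (Lepski, Nemirovski, and Spokoiny (1999); Han, Jiao, and Mukherjee (2020)). We know of no earlier minimax result under the present constraint.

Section 2 defines the problem and two estimators. Section 3 states the results, Section 4 illustrates them, and Section 5 discusses their limits. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Flat pieces and sparsistency

Fix $r>1$, $L>0$, and an integer $k$ with $1\le k<r$. Let $s$ be the largest integer less than $r$, and put
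$$\|f\|_{(r)}=\max\Big\{\max_{0\le l\le s}\|f^{(l)}\|_\infty,\ \sup_{x\ne y}\frac{|f^{(s)}(x)-f^{(s)}(y)|}{|x-y|^{r-s}}\Big\}.$$
We assume the following throughout.

(A.1) $f\in\mathcal H=\{f:\|f\|_{(r)}\le L\}$.

(A.2) The $X_i$ are i.i.d., with a density on $[0,1]$ taking values in $[b_0,b_1]\subset(0,\infty)$.

(A.3) The $\varepsilon_i$ are i.i.d. $N(0,1)$ and independent of the design.

Any known error variance can be rescaled to one. Unless stated otherwise, the positive constants $c,C$ and the meaning of "large $n$" depend only on $r,k,L,b_0,b_1$. Estimators take values in $L_2[0,1]$. They may use these five quantities and may be randomized.

A function is *flat* on an open interval if it agrees there, almost everywhere, with a polynomial of degree less than $k$. Thus flat means constant when $k=1$ and linear when $k=2$. A function that is flat on two overlapping open intervals is flat on their union. The maximal such intervals are its *flat pieces*.

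Let $S(f)$ be the set of functions in $L_2$ that are flat on every flat piece of $f$. A sequence of estimators is *sparsistent at $f$* if $P_f\{\hat f_n\in S(f)\}\to1$. This one-sided requirement is the analogue of Theorem 2 of Wang and Kai (2015).

Let $\mathcal H_K$ consist of the members of $\mathcal H$ with at most $K$ flat pieces, and let $\mathcal H_\infty=\mathcal H$. Define
$$R_n(K,\delta)=\inf\Big\{\sup_{f\in\mathcal H_K}E_f\|\hat f-f\|_2\ :\ \sup_{f\in\mathcal H_K}P_f\{\hat f\notin S(f)\}\le\delta\Big\},$$
where the infimum is over estimators.

### 2.2. Pilot estimate

Divide $[0,1]$ into $N$ cells $I_j=[(j-1)h,jh)$, where $h=1/N$ and the last cell is closed. Let $\tilde f$ be the least squares polynomial of degree at most $s$ on each cell, with derivatives taken within cells. The following facts are standard (compare Tsybakov (2009, Section 1.6)).

**Lemma 1.** *There are a constant $C_1$ and an event $\mathcal D$, determined by the design, such that the following hold for large $n$ and $N\le\sqrt n$.*

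(i) *Given a design in $\mathcal D$, $\tilde f^{(k)}(x)$ is normal. Its absolute bias is at most $C_1h^{r-k}$, and its standard deviation $v(x)$ satisfies $0<v(x)\le C_1(nh^{2k+1})^{-1/2}$.*

(ii) *Let $e_l=C_1h^{-l}\{h^r+\sqrt{\log n/(nh)}\}$. The event*
$$\mathcal E=\mathcal D\cap\Big\{\sup_x|\tilde f^{(l)}(x)-f^{(l)}(x)|\le e_l,\ \ 0\le l\le k\Big\}$$
*has probability at least $1-n^{-2}$.*

Zero regions are now easy to preserve. With $N\asymp(n/\log n)^{1/(2r+1)}$, the estimate $\tilde f\,1\{|\tilde f|>e_0\}$ vanishes, on $\mathcal E$, at every zero of $f$. Its error on $\mathcal E$ is at most $2e_0\asymp(\log n/n)^{r/(2r+1)}$.

For flat regions we work with $u=f^{(k-1)}$, which is constant on each flat piece. Let $\tilde u$ be $\tilde f^{(k-1)}$ truncated to $[-L,L]$. Each procedure below turns $\tilde u$ into a function $\hat u$. We then obtain $\hat f$ by integrating $\hat u$ a total of $k-1$ times, with initial values $\tilde f^{(l)}(0)$, $l\le k-2$, truncated to $[-L,L]$. Off $\mathcal D$ we set $\hat f=\hat u=0$.

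The estimate $\hat f$ is flat wherever $\hat u$ is constant, and
$$\|\hat f-f\|_2\le\|\hat u-u\|_2+ke_{k-1}+2kL\,1_{\mathcal E^c}.\tag{2.1}$$

### 2.3. The holding estimator

Given $\delta\in[1/n,1/2]$, put $\Lambda=\log(1/\delta)$ and
$$N=\big\lceil(n\log n/\Lambda^2)^{1/(2r+1)}\big\rceil.$$
Define $z$ by $\bar\Phi(z)=\delta h/4$, where $\bar\Phi$ is the standard normal upper tail.

1. Divide $[0,1]$ into $\lceil\sqrt N\rceil$ equal *blocks*. Call a block *active* if the oscillation (supremum minus infimum) of $\tilde u$ on it exceeds $2e_{k-1}$.

2. Draw $\xi_j$ uniformly from $I_j$, independently. Retain $\xi_j$ if it lies in an active block and
$$|\tilde f^{(k)}(\xi_j)|>C_1h^{r-k}+z\,v(\xi_j).\tag{2.2}$$

3. Let $\Gamma$ consist of $0$, the retained points, and all $x$ with $|\tilde f^{(k)}(x)|>e_k$.

4. Put $\tau(x)=\sup(\Gamma\cap[0,x])$ and $\hat u(x)=\tilde u(\tau(x))$.

Thus $\hat u$ holds its value until it reaches a point where there is evidence that $f^{(k)}\neq0$.

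### 2.4. The rounding estimator

Given $K<\infty$ and $\delta$, take $N=\lceil(n/\log n)^{1/(2r+1)}\rceil$ and $\Delta=4Ke_{k-1}/\delta$. Draw $\xi$ uniformly from $[0,1]$ and put
$$\hat u(x)=\Delta\big(\lfloor\tilde u(x)/\Delta+\xi\rfloor-\xi\big).$$
Rounding to a randomly shifted grid is the classical device of dithering (Roberts (1962)).

## 3. Large Sample Properties

The first result determines the risk when the number of flat pieces is unrestricted.

**Theorem 1** (Uniform sparsistency)**.** *Under* (A.1)–(A.3), *for large $n$ and all $\delta\in[1/n,1/2]$,*
$$c\Big\{\frac{\log^2(1/\delta)}{n\log n}\Big\}^{(r-k)/(2r+1)}\le R_n(\infty,\delta)\le C\Big\{\frac{\log^2(1/\delta)}{n\log n}\Big\}^{(r-k)/(2r+1)}.$$
*The holding estimator attains the upper bound.*

For fixed $\delta$ the rate is
$$\rho_n=(n\log n)^{-(r-k)/(2r+1)}.$$
This is slower than $n^{-r/(2r+1)}$ by a power of $n$. It is faster, by a power of $\log n$, than the minimax rate for estimating $f^{(k)}$.

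The theorems of Wang and Kai (2015) concern a fixed function. The next result shows that $\rho_n$ is the exact rate in that sense as well.

**Theorem 2** (Pointwise sparsistency)**.** *Suppose that* (A.1)–(A.3) *hold.*

(a) *For any estimators $\hat f_n$ and any positive $\eta_n\to0$, there is an $f\in\mathcal H$, not depending on $n$, such that*
$$\liminf_{n\to\infty}P_f\big\{\hat f_n\in S(f)\ \text{ and }\ \|\hat f_n-f\|_2\le\eta_n\rho_n\big\}=0.$$

(b) *The holding estimator with $\delta=1/2$ is sparsistent at every $f\in\mathcal H$, and $\sup_{f\in\mathcal H}E_f\|\hat f_n-f\|_2\le C\rho_n$ for large $n$.*

The construction in (a) uses infinitely many flat pieces, whereas Wang and Kai assume finitely many zero intervals. We therefore also determine the effect of the number of pieces.

**Theorem 3** (Finitely many pieces)**.** *Suppose that* (A.1)–(A.3) *hold, $1\le K<\infty$, and $1/n\le\delta\le10^{-4}$. Put $m=K/\delta$ and*
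$$\Psi(t)=\min\big\{m\,t^{-(r-k+1)/(2r+1)},\ t^{-(r-k)/(2r+1)}\big\}.$$
*Then, for large $n$,*
$$c\,\Psi\big(n\log(m\wedge n)\big)\le R_n(K,\delta)\le C\,\Psi(n/\log n).$$

We have not optimized the constant $10^{-4}$. Up to logarithms, the risk is linear in $K/\delta$ until $K/\delta$ reaches $n^{1/(2r+1)}$. One flat piece already produces the exponent of Theorem 1 if $\delta\le n^{-1/(2r+1)}$. For $k\ge2$, a power of $n$ is lost even when $K=1$ and $\delta$ is fixed.

For $k=1$ there is also a positive consequence. Use the rounding estimator with $K_n\to\infty$ and $\delta_n\to0$ slowly. It is then sparsistent at every $f\in\mathcal H$ with finitely many flat pieces. Its risk over all of $\mathcal H$ is at most $(\log n/n)^{r/(2r+1)}$ times a factor that grows as slowly as we wish.

The penalized method does not achieve this. Let $B_1,\dots,B_{M+d+1}$ be the B-splines of degree $d\ge1$ with $M=M_n$ equally spaced interior knots, and fix $0<\alpha<1$. The criterion described in Section 6 of Wang and Kai (2015) is
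$$Q(\gamma)=\frac1n\sum_{i=1}^n\Big\{Y_i-\sum_l\gamma_lB_l(X_i)\Big\}^2+\lambda_n\sum_{j=1}^{M+1}D_j(\gamma)^\alpha,\qquad D_j(\gamma)=\sum_{l=j+1}^{j+d}|\gamma_l-\gamma_{l-1}|.\tag{3.1}$$

**Theorem 4** (Group bridge on differences)**.** *Suppose that* (A.2) *and* (A.3) *hold. Let $\lambda_n>0$ and $M_n$ be nonrandom, with $M_n\to\infty$ and $M_n\le n/\log n$. Let $\hat f_n=\sum_l\hat\gamma_lB_l$, where $\hat\gamma$ is a global minimizer of* (3.1). *Suppose that, when $f=0$, $\hat f_n$ is constant with probability tending to one. Then there are $f_n\in\mathcal H$ with no flat pieces such that*
$$P_{f_n}\big\{\|\hat f_n-f_n\|_2\ge c\,n^{-r/\{2r+2/(2-\alpha)\}}\big\}\to1.$$

Since $2/(2-\alpha)>1$, this is slower than the optimal rate for every $\alpha\in(0,1)$. The hypothesis asks only for the detection of global constancy.

## 4. Examples

**Example 1** (A gentle slope)**.** Let $r=2$ and $k=1$. The usual rate is $n^{-2/5}$, whereas $\rho_n=(n\log n)^{-1/5}$. Take a line whose slope is a small multiple of $h=\rho_n$. A plateau of width $2h$ can be inserted anywhere by a perturbation of height $O(h^2)$. If plateaus are inserted at random, the data reveal the overall rise very accurately, but every location keeps a substantial chance of lying on a plateau. A sparsistent estimate has nowhere safe to rise, so its error is of order $h$.

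The logarithmic gain arises because the estimate needs only a few safe points among $1/h$ candidates. At a threshold of order $\sqrt{\log n}$, a shift of order $1/\sqrt{\log n}$ already multiplies a normal tail probability by a constant factor.

**Example 2** (One bend)**.** Let $r=3$, $k=2$, $K=1$, and $\delta=10^{-4}$. Theorem 3 gives $R_n\ge cn^{-2/7}$, against the usual $n^{-3/7}$. The hard functions are close to two lines joined by a short bend. The estimator cannot safely place a knot in the bend, and omitting the knot causes an error across the whole domain.

**Example 3** (The square root penalty)**.** For $r=2$ and $\alpha=1/2$, the lower bound in Theorem 4 is $n^{-3/8}$. The rounding estimator attains $n^{-2/5}$ up to logarithms, and is sparsistent at every $f\in\mathcal H$ with finitely many plateaus.

## 5. Conclusion and Discussion

An estimate can be set to zero at one point without affecting any other point. Constancy, by contrast, propagates through overlapping intervals, so small local errors accumulate. For this reason the combination of sparsistency and the classical rate does not extend to arbitrary flat regions. Theorems 1 and 2 give the rate that replaces it.

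Some questions remain open. The bounds in Theorem 3 differ by logarithmic factors. Our estimators use the smoothness, the radius and the noise level, and the exact logarithm is proved only for Gaussian errors. Theorem 4 does not cover data-driven tuning or local minimizers.

## Appendix: Proofs

We write $|A|$ for the length of a set of real numbers and for the cardinality of a set of indices.

### S1. Proof of Lemma 1

Let $\psi$ be the vector of orthonormal polynomials of degrees $0,\dots,s$ on $[0,1]$. Put
$$\psi_j(x)=\psi(x/h-j+1)1_{I_j}(x),\qquad G_j=(nh)^{-1}\sum_i\psi_j(X_i)\psi_j(X_i)^T.$$
The eigenvalues of $EG_j$ lie in $[b_0,b_1]$. Let $\mathcal D$ be the event that those of every $G_j$ lie in $[b_0/2,2b_1]$. Bernstein's inequality, applied to each entry, gives $P(\mathcal D^c)\le CNe^{-cnh}\le n^{-3}$.

On $\mathcal D$ each cell contains at most $2b_1nh$ design points. For $x\in I_j$ and $l\le k$,
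$$\tilde f^{(l)}(x)=\sum_ia_iY_i,\qquad a_i=(nh)^{-1}\psi_j^{(l)}(x)^TG_j^{-1}\psi_j(X_i),\qquad |a_i|\le \frac{C}{nh^{l+1}}.$$
The fit reproduces polynomials of degree $s$, so the $a_i$ are not all zero. On $I_j$, the function $f$ differs from its Taylor polynomial of degree $s$ at $x$ by at most $Lh^r$. Hence the absolute bias is at most $Ch^{r-l}$ and the variance is at most $C/(nh^{2l+1})$. This proves (i).

The noise parts of the $N(s+1)$ fitted coefficients are conditionally normal with variances at most $C/(nh)$. With conditional probability at least $1-n^{-3}$, all of them are bounded by $C\sqrt{\log n/(nh)}$. Together with the bias bound, this proves (ii). ∎

### S2. The upper bound in Theorem 1, and Theorem 2(b)

The choice of $N$ gives
$$nh^{2r+1}\asymp\frac{\Lambda^2}{\log n},\qquad h\le\Big(\frac{\log n}n\Big)^{1/(2r+1)},\qquad z\ge c\sqrt{\log n},\qquad e_l\le Ch^{r-l}\log n.\tag{S.1}$$

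*Sparsistency.* The function $\hat u$ is constant on any open interval that does not meet $\Gamma$. Let $U_n$ be the set of points that lie in a flat piece of $f$, but whose block is not contained in that piece.

On $\mathcal E$, no point of a flat piece has $|\tilde f^{(k)}|>e_k$, and no block inside a flat piece is active. So on $\mathcal E$, the event $\hat f\notin S(f)$ requires some $\xi_j\in U_n$ to satisfy (2.2). Given such a $\xi_j$ and a design in $\mathcal D$, inequality (2.2) has probability at most $2\bar\Phi(z)=\delta h/2$, because $f^{(k)}(\xi_j)=0$. Since $\sum_jP(\xi_j\in U_n)=|U_n|/h$,
$$P_f\{\hat f\notin S(f)\}\le n^{-2}+\delta|U_n|/2\le\delta.$$
For fixed $f$, the indicator of $U_n$ tends to zero pointwise, because flat pieces are open and the blocks shrink. Thus $|U_n|\to0$, which proves sparsistency at $f$ even when $\delta=1/2$.

*Power of the tests.* Put
$$\theta(x)=|f^{(k)}(x)|/h^{r-k},\qquad \Theta=2e_k/h^{r-k}\le C\log n.$$
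For large $n$ we have $h\Theta\le1/2$. Let $q(x)$ be the probability of (2.2), given $\xi_j=x$ and a design in $\mathcal D$. We claim that there is a constant $A\ge4C_1$ such that
$$q(x)\ge h\theta(x)\quad\text{whenever }A<\theta(x)\le\Theta.\tag{S.2}$$

For $\theta=\theta(x)\ge4C_1$, Lemma 1(i) gives $q(x)\ge\bar\Phi(z-t)$ with $t=\theta\sqrt{nh^{2r+1}}/(2C_1)$. If $t\ge z$, then $q(x)\ge1/2\ge h\theta$. If $t<z$, then, with $\varphi$ the normal density,
$$\bar\Phi(z-t)=\int_z^\infty\varphi(y)e^{yt-t^2/2}\,dy\ge\bar\Phi(z)e^{zt/2}.$$
By (S.1), $zt/2\ge c_1\theta\Lambda$ for a constant $c_1>0$. Hence $q(x)\ge(h/4)e^{(c_1\theta-1)\Lambda}$. Since $\Lambda\ge\log2$, this is at least $h\theta$ once $\theta$ exceeds a constant. This proves (S.2).

*Risk.* Let $V$ be the nonrandom union of the blocks on which $u$ oscillates by more than $4e_{k-1}$. On $\mathcal E$, all these blocks are active. Put
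$$w=\theta\,1\{A<\theta\le\Theta\}\,1_V,\qquad w_j=\int_{I_j}w\le1.$$
Let $E_j$ be the event that $\xi_j\in V$ and (2.2) holds. Given a design in $\mathcal D$, the $E_j$ are independent, and by (S.2) the probability of $E_j$ is at least $w_j$. On $\mathcal E\cap E_j$ we have $\xi_j\in\Gamma$.

Fix $x\in I_i$ and work on $\mathcal E$. The interval $(\tau(x),x]$ does not meet $\Gamma$, so $\theta\le\Theta$ on it. Splitting the increment of $u$ over the blocks gives
$$|\hat u(x)-u(x)|\le e_{k-1}+4e_{k-1}\lceil\sqrt N\rceil+h^{r-k}\Big(A+\int_{\tau(x)}^xw\Big).\tag{S.3}$$
By (S.1), the first two terms total at most $Ch^{r-k+1/2}\log n\le h^{r-k}$.

Suppose that the integral in (S.3) exceeds $t+2$, where $t\ge0$. Then the cells strictly between the cell of $\tau(x)$ and $I_i$ have total weight greater than $t$, and none of their events $E_j$ occurs. Let $j_0$ be the largest index with $w_{j_0}+\dots+w_{i-1}>t$. This index is nonrandom, and $E_{j_0},\dots,E_{i-1}$ all fail. Therefore
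$$P\Big(\mathcal E,\ \int_{\tau(x)}^xw>t+2\Big)\le\prod_{j=j_0}^{i-1}(1-w_j)\le e^{-t}.$$
If no such $j_0$ exists, the probability is zero.

It follows that $E[\{\hat u(x)-u(x)\}^21_{\mathcal E}]\le Ch^{2(r-k)}$ for every $x$. Also $|\hat u-u|\le2L$ always, and $P(\mathcal E^c)\le n^{-2}$. Integrating over $x$ and using (2.1), we obtain $E_f\|\hat f-f\|_2\le Ch^{r-k}$, as required. ∎

### S3. A prior with hidden flat pieces

We use a hypercube of local perturbations, as in Assouad's method (Tsybakov (2009, Chapter 2)). Here the perturbations overlap, so that every point of an interval may lie in a flat piece.

Fix a piecewise polynomial $\chi\in C^{s+1}(\mathbb R)$ with $0\le\chi\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Let $n^{-1/2}\le h\le1$ and $0<a\le1$. Take $N\ge2$ points $x_1<\dots<x_N$ with spacing $h$, such that $[x_1-2h,x_N+2h]\subset[0,1]$. In this construction $N$ need not equal $1/h$. Put
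$$W_j=(x_j-h,x_j+h),\qquad W=\bigcup_jW_j.$$

Let $f_*$ be a bounded *base function* that is $C^{s+1}$ on $[x_1-2h,x_N+2h]$ and satisfies there
$$|f_*^{(l)}|\le ah^{r-l},\qquad k\le l\le s+1.\tag{S.4}$$
Let $p_j$ be the Taylor polynomial of $f_*$ at $x_j$ of degree $k-1$. Define
$$g_j(x)=\chi\Big(\frac{x-x_j}h\Big)\{f_*(x)-p_j(x)\},\qquad f_\omega=f_*-\sum_j\omega_jg_j,\quad\omega\in\{0,1\}^N.$$
Taylor's theorem and Leibniz's rule give $\|g_j^{(l)}\|_\infty\le Cah^{r-l}$ for $0\le l\le s+1$. Each point lies in at most four of the intervals $(x_j-2h,x_j+2h)$. Hence
$$\|f_\omega-f_*\|_\infty\le Cah^r,\qquad\|f_\omega-f_*\|_{(r)}\le Ca.\tag{S.5}$$
For the Hölder quotient, use the bound on derivative $s+1$ when $|x-y|\le h$, and the bound on derivative $s$ otherwise.

Let $O_j$ be the event that $\omega_j=1$ and $\omega_i=0$ for $0<|i-j|\le2$. On $O_j$ we have $f_\omega=p_j$ on $W_j$, so $f_\omega$ is flat there. For an estimator $\hat f$, let
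$$T=\{j:\hat f\text{ is not flat on }W_j\}.$$
Say that a *miss* occurs if $O_j$ holds for some $j\in T$. A miss implies $\hat f\notin S(f_\omega)$.

Give the $\omega_j$ independent Bernoulli$(\nu)$ laws, where $\nu\le1/2$. Below, $P$ is the joint law of $\omega$ and the data, and the data include any randomization used by $\hat f$.

**Lemma 2.** *Let $\mu^2=a^2nh^{2r+1}$. There is a constant $C_0$ such that, for large $n$, some event $\mathcal G$ determined by the data has $P(\mathcal G^c)\le3/N$, and on $\mathcal G$,*
$$P(\text{no miss}\mid\text{data})\le(1-p)^{\lceil|T|/5\rceil},\qquad p=\frac\nu{16}\exp\{-C_0(\mu\sqrt{\log N}+\mu^2)\}.$$

*Proof.* Write $\langle g,g'\rangle=\sum_ig(X_i)g'(X_i)$ and $Z_j=\sum_ig_j(X_i)\{Y_i-f_*(X_i)\}$. Up to a term free of $\omega$, the log-likelihood is
$$\mathcal L(\omega)=-\sum_j\omega_jZ_j-\frac12\sum_{i,j}\omega_i\omega_j\langle g_i,g_j\rangle.$$
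Here $\langle g_i,g_j\rangle=0$ if $|i-j|\ge4$.

By Chernoff's bound, every interval $(x_j-2h,x_j+2h)$ contains at most $8b_1nh$ design points, except with probability at most $Ne^{-b_1nh}\le1/N$. For such a design, $|\langle g_i,g_j\rangle|\le C_2\mu^2$ for a constant $C_2$. Given this design and $\omega$, the variable $Z_j$ is normal, with absolute mean at most $7C_2\mu^2$ and variance at most $C_2\mu^2$.

Let $\mathcal G$ be the event that the design is of this kind and
$$\max_j|Z_j|\le7C_2\mu^2+2\mu\sqrt{C_2\log N}.$$
Then $P(\mathcal G^c)\le1/N+2N\cdot N^{-2}=3/N$.

On $\mathcal G$, changing one coordinate of $\omega$ changes $\mathcal L$ by at most $\max_j|Z_j|+7C_2\mu^2$. So changing up to five coordinates changes it by at most $C_0(\mu\sqrt{\log N}+\mu^2)$. The prior probability of $O_j$ is at least $\nu(1-\nu)^4\ge\nu/16$. Bayes' formula now gives
$$P\big(O_j\mid\text{data},\ (\omega_i)_{|i-j|>2}\big)\ge p\quad\text{on }\mathcal G.$$

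Given the data, $T$ is fixed, and at least $\lceil|T|/5\rceil$ of its members are congruent modulo five. Their events $O_j$ involve disjoint sets of coordinates. Applying the last inequality to them in turn proves the lemma. ∎

**Lemma 3.** *Suppose that $f_*^{(k)}=ah^{r-k}$ on $W$. If $|T|\le t$ and $4th\le|W|$, then*
$$\|\hat f-f_\omega\|_2\ge cah^{r-k}\Big(\frac{|W|}{2t+2}\Big)^{k+1/2}-Cah^r.$$

*Proof.* Remove from $W$ the closures of the $W_j$ with $j\in T$. What remains contains an open interval $J$ of length at least $|W|/(2t+2)$. The windows $W_j$ that meet $J$ cover it and overlap consecutively, and $\hat f$ is flat on each of them. Hence $\hat f$ is flat on $J$.

By scaling, the $L_2(J)$ distance from $x^k/k!$ to the polynomials of degree less than $k$ is $c|J|^{k+1/2}$. The result follows from (S.5). ∎

### S4. The lower bound in Theorem 1

Let $\hat f$ satisfy the constraint defining $R_n(\infty,\delta)$. Take
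$$h=\Big(\frac{\Lambda^2}{n\log n}\Big)^{1/(2r+1)},\qquad N=\lfloor1/h\rfloor-3,\qquad x_j=(j+1)h,\qquad\nu=\frac12,$$
and $f_*(x)=ah^{r-k}x^k/k!$. Then $|W|\ge1/2$ for large $n$.

Since $\Lambda\le\log n$, we have $\mu\sqrt{\log N}+\mu^2\le(a+a^2)\Lambda$. Choose the constant $a$ so small that every $f_\omega$ lies in $\mathcal H$ and $p\ge\sqrt\delta/32$.

By Lemma 2, on $\mathcal G\cap\{|T|\ge640\}$ the conditional probability of a miss is at least
$$1-(1-p)^{128}\ge1-e^{-4\sqrt\delta}\ge\sqrt\delta,$$
where the last step uses $\delta\le1/2$. The total probability of a miss is at most $\delta$. Thus, for large $n$,
$$P(|T|\ge640)\le\sqrt\delta+3/N\le3/4.$$
With probability at least $1/4$, Lemma 3 therefore applies with $t=640$ and gives $\|\hat f-f_\omega\|_2\ge ch^{r-k}$. The maximal risk is at least the average risk under the prior, which completes the proof. ∎

### S5. Proof of Theorem 2(a)

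We place the hard problems for different sample sizes on disjoint intervals. This is a familiar way to obtain lower bounds at a single function (Györfi et al. (2002, Chapter 3)).

For $i\ge1$, let $J_i=(2^{-i},2^{1-i})$, and let $V_i$ be its middle third. Fix $\beta_i\in C^\infty$, compactly supported in $J_i$, with $\beta_i^{(k)}=1$ on $V_i$.

For a sample size $n_i$ to be chosen, put $h_i=(n_i\log n_i)^{-1/(2r+1)}$, so that $h_i^{r-k}=\rho_{n_i}$. Apply the construction of S3 with base $ah_i^{r-k}\beta_i$ and $\nu=1/2$. Use $N_i$ points, placed so that $[x_1-2h_i,x_{N_i}+2h_i]\subset V_i$ and $|W|\ge|V_i|/2$. Call the resulting random function $F_i$. It is supported in $J_i$.

Choose $n_i>n_{i-1}$ so large that Lemma 2 applies and:

- $N_i\ge2^i$ and $4ih_i\le|W|$;
- the bound of Lemma 3 with $t=i$ exceeds $\eta_{n_i}\rho_{n_i}$;
- $h_i^{r-k}\|\beta_i\|_{(r)}\le1$, and $\max_{l\le s}\|F_i^{(l)}\|_\infty\le2^{-i}$ for every value of $\omega$.

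This is possible because $\eta_n\to0$, $k\ge1$, and $r>s$.

Take the $F_i$ independent, and put $f=\sum_iF_i$. The series converges in $C^s$, and $\|F_i\|_{(r)}\le Ca$ by (S.5). The supports are disjoint, so a Hölder quotient of $f^{(s)}$ involves at most two terms. Hence $\|f\|_{(r)}\le2Ca\le L$, provided that $a$ was fixed small enough at the outset.

At sample size $n_i$, condition on all $F_{i'}$ with $i'\ne i$, and absorb them into the base function. This changes nothing on $V_i$. Here $\mu^2=a^2/\log n_i$, so $p\ge p_0$ for a constant $p_0>0$.

By Lemma 3, the event in the theorem implies that $|T|>i$ and that no miss occurs. Let $Q_i$ be the probability of this latter event given all the Bernoulli variables. Lemma 2 gives
$$EQ_i\le3\cdot2^{-i}+(1-p_0)^{i/5}.$$
These bounds are summable, so $Q_i\to0$ almost surely. Any realization for which this holds supplies the required $f$. ∎

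### S6. Proof of Theorem 3

*Upper bound.* Use the rounding estimator. Suppose that $u=u_0$ on a flat piece. On $\mathcal E$, the values of $\tilde u$ on that piece lie in $[u_0-e_{k-1},u_0+e_{k-1}]$. Then $\hat u$ is constant there unless this interval meets $\Delta(\mathbb Z-\xi)$, which has probability at most $2e_{k-1}/\Delta=\delta/(2K)$. The failure probability on $\mathcal H_K$ is therefore at most $\delta/2+n^{-2}\le\delta$.

Since $|\hat u-\tilde u|\le\Delta$ on $\mathcal D$, (2.1) bounds the risk over all of $\mathcal H$ by
$$C\Delta\le Cm(\log n/n)^{(r-k+1)/(2r+1)}.$$
Theorem 1 supplies the other term of the minimum, because $\Lambda\le\log n$.

*A perturbation argument.* Let $\hat f$ satisfy the constraint defining $R_n(K,\delta)$, and let $R$ be its maximal risk over $\mathcal H_K$. Let $f$ be piecewise polynomial, with finitely many pieces and $\|f\|_{(r)}\le L/2$. Suppose that $f$ is flat on open intervals $A_1,\dots,A_{K'}$, where $1\le K'\le K$. Even if $f$ has other flat pieces, we claim that
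$$P_f(\hat f\text{ is not flat on some }A_i)\le\delta,\qquad P_f(\|\hat f-f\|_2\ge t)\le R/t\quad(t>0).\tag{S.6}$$

To see this, take an integer $D$ larger than $s+1$ and than the degrees of all the pieces of $f$. Put $\zeta(x)=\prod_i\operatorname{dist}(x,A_i)^D$. For small $\eta>0$, the function $f+\eta\zeta$ lies in $\mathcal H$ and is flat on each $A_i$. It is flat nowhere outside the closures of the $A_i$. Each of its flat pieces thus contains some $A_i$, so it lies in $\mathcal H_K$.

Under $f+\eta\zeta$, the two events in (S.6) have probabilities at most $\delta$ and $(R+\eta\|\zeta\|_2)/t$. As $\eta\to0$, the law of the data converges in total variation to that under $f$. This proves (S.6).

*Lower bound.* Take
$$h=\{n\log(m\wedge n)\}^{-1/(2r+1)},\qquad N=\Big\lfloor\min\Big\{\frac m{256},\frac1{8h}\Big\}\Big\rfloor,\qquad\nu=\min\Big\{\frac KN,\frac12\Big\}.$$
As $m\ge10^4$, we have $39\le N\le m\wedge n$ for large $n$. Center the points $x_j$ at $1/2$, and put $\ell=x_N-x_1=(N-1)h\le1/8$. Define $f_*$ to vanish near $0$ and to satisfy
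$$f_*^{(k)}(x)=a'h^{r-k}\chi\{8(x-1/2)/\ell\},\qquad a'=a\big/\max_{l\le s+1}\|\chi^{(l)}\|_\infty.$$
Condition (S.4) holds because $8/\ell\le1/h$. Also $\mu\sqrt{\log N}+\mu^2\le a+a^2$. For a small constant $a$, we therefore have $p\ge\nu/32$, and every $f_\omega$ is piecewise polynomial with $\|f_\omega\|_{(r)}\le L/2$.

The function $f_*^{(k)}$ vanishes for $|x-1/2|\ge\ell/4$. Any nonzero $g_j$ is consequently supported in $|x-1/2|\le\ell/4+4h\le\ell/2$. So $f_\omega=0$ on $(0,x_1)$. On $(x_N,1)$, $f_\omega$ is a polynomial of degree less than $k$, whose derivative of order $k-1$ equals
$$\int f_*^{(k)}\ge a'h^{r-k}\ell/4.\tag{S.7}$$

Given $\omega$, split the windows $W_j$ for which $O_j$ holds into at most $1+\sum_j\omega_j/K$ groups of size at most $K$. Applying (S.6) to each group and averaging gives
$$P(\text{miss})\le(1+N\nu/K)\delta\le2\delta.$$
By Lemma 2,
$$P(\mathcal G,\ T\ne\emptyset)\le2\delta/p\le64\max\{N/m,2\delta\}\le1/4.$$
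By (S.6) again, $\hat f$ is flat on both $(0,x_1)$ and $(x_N,1)$, except with probability at most $2\delta$.

With probability at least $1-1/4-3/39-2\delta\ge1/2$, the estimate is thus flat on these two intervals and on every $W_j$. It is then a single polynomial of degree less than $k$ on $(0,1)$. In that case $\hat f-f_\omega$ is a polynomial on each of $(0,1/4)$ and $(3/4,1)$. On one of them, its derivative of order $k-1$ is at least half of (S.7) in absolute value. Equivalence of norms on polynomials gives $\|\hat f-f_\omega\|_2\ge cNh^{r-k+1}$.

The second part of (S.6) now yields
$$R\ge cNh^{r-k+1}\ge c\min\{mh^{r-k+1},h^{r-k}\}.\qquad∎$$

### S7. Proof of Theorem 4

In this proof constants may also depend on $d$ and $\alpha$. Write $\operatorname{pen}(\gamma)=\sum_jD_j(\gamma)^\alpha$ and $\|g\|_n^2=n^{-1}\sum_ig(X_i)^2$.

*Step 1: the penalty level must be large.* Let $g=\sum_{l>l_0}B_l$, where $l_0=\lfloor(M+d+1)/2\rfloor$. For large $M$, $g=0$ on $[0,1/4]$ and $g=1$ on $[3/4,1]$. Its empirical variance $\hat v$ thus exceeds a positive constant with probability tending to one. The coefficients of a spline $b+tg$ have at most one nonzero difference, so its penalty is at most $d|t|^\alpha$.

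Let $f=0$. Adding $g$ to a regression on a constant lowers the mean squared residual by $Z^2/n$, with fitted slope $Z/\sqrt{n\hat v}$, where $Z$ is standard normal given the design. If the global minimizer is constant, then
$$Z^2/n\le d\lambda_n\{Z^2/(n\hat v)\}^{\alpha/2}.$$
Hence $|Z|^{2-\alpha}\le C\lambda_nn^{1-\alpha/2}$ with probability tending to one. This forces
$$\lambda_nn^{1-\alpha/2}\to\infty.\tag{S.8}$$

*Step 2: a bound valid for all data.* The argument is akin to those that bound the nonzero coordinates of bridge solutions from below (Chen, Xu, and Ye (2010)). For $t\ge0$, let
$$\phi(t)=Q(t\hat\gamma)-Q(0)=t^2\|\hat f_n\|_n^2-\frac{2t}n\sum_iY_i\hat f_n(X_i)+t^\alpha\lambda_n\operatorname{pen}(\hat\gamma).$$
Global optimality gives $\phi(1)\le0$ and $\phi'(1)=0$. Subtracting, we get
$$(1-\alpha)\lambda_n\operatorname{pen}(\hat\gamma)\le\|\hat f_n\|_n^2.$$

Since $M\le n/\log n$, Chernoff's bound shows that, with probability tending to one, each knot interval contains at most $Cn/(M+1)$ design points. On this design event, equivalence of norms on polynomials gives $\|\hat f_n\|_n^2\le C\|\hat f_n\|_2^2$. Thus
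$$\lambda_n\operatorname{pen}(\hat\gamma)\le C\|\hat f_n\|_2^2.\tag{S.9}$$

*Step 3: an oscillating function.* Put
$$N=\big\lceil n^{1/\{2r+2/(2-\alpha)\}}\big\rceil,\qquad H=aN^{-r},\qquad f_n(x)=H\sin(2\pi Nx),$$
where the constant $a$ is small enough that $f_n\in\mathcal H$. Suppose that $\|\hat f_n-f_n\|_2\le H/10$, so that $\|\hat f_n\|_2\le H$.

Call a period of $f_n$ *good* if the average squared error over it is at most $H^2/50$. At least $N/2$ periods are good. We have $f_n\ge H/2$ on a third of each period, and $f_n\le-H/2$ on another third. On a good period, $\hat f_n$ therefore takes a value at least $H/4$ and a value at most $-H/4$. Otherwise the average squared error would be at least $H^2/48$.

In particular, $\hat f_n$ changes sign in every good period. A polynomial of degree $d$ changes sign at most $d$ times, so each knot interval overlaps at most $d+2$ good periods.

On the $j$th knot interval, $\hat f_n$ is a convex combination of $\hat\gamma_j,\dots,\hat\gamma_{j+d}$, so it oscillates there by at most $D_j(\hat\gamma)$. By continuity, the $D_j(\hat\gamma)$ of the knot intervals overlapping a good period sum to at least $H/2$. Subadditivity of $t^\alpha$ then gives
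$$\operatorname{pen}(\hat\gamma)\ge\frac N{2(d+2)}\Big(\frac H2\Big)^\alpha.$$
With (S.9), this yields $\lambda_n\le CH^{2-\alpha}/N\le Cn^{-(1-\alpha/2)}$, which contradicts (S.8) for all sufficiently large $n$. Hence $\|\hat f_n-f_n\|_2>H/10$ on the design event of Step 2, and the theorem follows. ∎

## References

Chen, X., Xu, F. and Ye, Y. (2010). Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* **32**, 2832-2852.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* **29**, 124-152.

Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. *J. Roy. Statist. Soc. Ser. B* **76**, 495-580.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York.

Han, Y., Jiao, J. and Mukherjee, R. (2020). On estimation of $L_r$-norms in Gaussian white noise models. *Probab. Theory Related Fields* **177**, 1243-1294.

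James, G. M., Wang, J. and Zhu, J. (2009). Functional linear regression that's interpretable. *Ann. Statist.* **37**, 2083-2108.

Leeb, H. and Pötscher, B. M. (2008). Sparse estimators and the oracle property, or the return of Hodges' estimator. *J. Econometrics* **142**, 201-211.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**, 221-253.

Li, H., Guo, Q. and Munk, A. (2019). Multiscale change-point segmentation: beyond step functions. *Electronic J. Statist.* **13**, 3254-3296.

Lin, Z., Cao, J., Wang, L. and Wang, H. (2017). Locally sparse estimator for functional linear regression models. *J. Comput. Graph. Statist.* **26**, 306-318.

Roberts, L. G. (1962). Picture coding using pseudo-random noise. *IRE Trans. Inform. Theory* **8**, 145-154.

Song, Q. and Cheng, G. (2018). Optimal false discovery control of minimax estimator. arXiv:1812.10013.

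Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10**, 1040-1053.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

Wang, H. and Kai, B. (2015). Functional sparsity: global versus local. *Statist. Sinica* **25**, 1337-1354.

Wang, Z., Magnotti, J., Beauchamp, M. S. and Li, M. (2023). Functional group bridge for simultaneous regression and support estimation. *Biometrics* **79**, 1226-1238.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? *Biometrika* **92**, 937-950.

Zhou, J., Wang, N.-Y. and Wang, N. (2013). Functional linear model with zero-value coefficient function at sub-regions. *Statist. Sinica* **23**, 25-50.
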